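# Optimal Complexities for Transductive Learning with Kernel Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localized complexities bound the transductive excess risk of a kernel class by a tail sum of the eigenvalues of the Gram matrix. We determine how far this bound can be improved. For the squared and logistic losses, every Gram matrix, and all training and test sizes $m$ and $u$, we find the minimax excess risk of learners that select a hypothesis from the class. The answer holds up to universal constants and an additive term $1/\min(m,u)$. The known bound is optimal when $u=O(m)$. In general, its training term must be replaced by the value of a semidefinite program. The optimal bound in terms of eigenvalues alone keeps only $m$ terms of the tail sum. This can change the rate from $m^{-1/2}$ to $m^{-1}$, and no learner that ignores the test inputs can guarantee the improvement.

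## 1 Introduction

A transductive learner receives $m$ labeled points, drawn without replacement from a population of size $N=m+u$, and predicts the labels of the other $u$ points. Tolstikhin, Blanchard and Kloft (2014), referred to below as TBK, brought localized complexities to this setting. Their main application bounds the excess risk of empirical risk minimization (ERM) over the unit ball of a reproducing kernel Hilbert space, in terms of tail sums of the eigenvalues of the Gram matrix.

That bound comes from a reduction to independent sampling, and ERM never looks at the test inputs. There are thus two possible sources of improvement. TBK asked about the first: can sampling without replacement give smaller complexities, particularly when $m$ is proportional to $N$? The second is the learner's knowledge of the whole population.

We settle both questions for kernel classes. The first source gives nothing for worst-case labels: when $m$ and $u$ are comparable, the eigenvalue bound is optimal for every Gram matrix. The second can give a polynomial gain when $u\gg m$. The learner may then remove a diagonal matrix from the Gram matrix and pay only a fraction $m/N$ of its trace. Our lower bound shows that nothing more can be gained.

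It follows that the optimal rate depends on the eigenvectors as well as the eigenvalues. We also identify the best bound that uses only the eigenvalues, and show that the test inputs are needed to attain it.

As in TBK, the learner must output a member of the hypothesis class. We do not study unrestricted predictors.

## 2 The Transductive Setting for Kernel Classes and State of the Art

Fix a population $\mathbf X_N$ of $N$ points with an unknown deterministic labeling $\phi$. A uniformly random subset $\mathbf X_m$ of size $m$, together with its labels, forms the training set $S_m$. Its complement $\mathbf X_u$ is the test set. Put $n=\min(m,u)\ge1$.

We write $E$, $\hat E_m$ and $\hat E_u$ for averages over the population, the training set and the test set. The corresponding averages of the loss $\ell(h(x),\phi(x))$ are $L_N(h)$, $\hat L_m(h)$ and $L_u(h)$. The symbol $\mathbb E$ denotes expectation.

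Functions on $\mathbf X_N$ are identified with vectors. We set $\langle f,g\rangle=E(fg)$ and $\|f\|^2=Ef^2$, while $|a|$ is the Euclidean norm of a vector $a$. Unless stated otherwise, $c$ and $C$ are positive universal constants, and $\asymp$ means equality up to such constants.

Let $k$ be a positive semidefinite kernel with $k(x,x)\le1$. Its normalized Gram matrix $K$ has entries $k(x,x')/N$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_i=0$ for $i>N$. Fix corresponding eigenvectors $\varphi_i$, orthonormal for $\langle\cdot,\cdot\rangle$. Let $P_\theta$ project onto the first $\theta$ of them, and put $K_\theta=K(I-P_\theta)$.

The hypothesis class is the unit ball of the Hilbert space of $k$. On the population it is
$$\mathcal H=\{K^{1/2}w:\|w\|\le1\},$$
and its members take values in $[-1,1]$. The *excess risk* of $h$ is
$$\mathcal E_u(h)=L_u(h)-\inf_{h'\in\mathcal H}L_u(h').$$

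Our lower bounds use labels $y=\pm1$ and either of two *model losses*: the squared loss $\frac14(z-y)^2$ and the logistic loss $\frac12\log(1+e^{-yz})$. For these losses define
$$\mathcal R(K)=\inf_{\hat h}\ \max_{\phi\in\{-1,1\}^N}\mathbb E\,\mathcal E_u(\hat h).$$
The infimum is over all randomized learners that know $K$, observe $S_m$ and output $\hat h\in\mathcal H$.

### 2.1 State of the Art and Related Work

The known upper bounds involve
$$\rho_j=\min_{\theta\ge0}\left(\frac\theta j+\sqrt{\frac1j\sum_{i>\theta}\lambda_i}\right),\qquad j\in\{m,u\},$$
where $\theta$ is an integer. This quantity comes from the inductive theory of Mendelson (2003) and Bartlett et al. (2005).

Corollaries 14 and 15 of TBK bound the excess risk of ERM by a multiple of $\frac Nu\rho_m+\frac Nm\rho_u$, plus a confidence term. Yang (2023, 2026) removed the factors $N/u$ and $N/m$. The latter paper gives the best bound known to us, which has order
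$$\rho_m+\rho_u+t/n \tag{1}$$
with probability at least $1-3e^{-t}$.

The closest lower bounds concern different problems. Tolstikhin and Lopez-Paz (2016) treat realizable transductive classification with a worst-case population. Mendelson (2003) bounds the localized complexity itself from below, which does not limit other algorithms. Yang, Pilanci and Wainwright (2017) and Pathak et al. (2024) study well-specified regression. The latter also obtain a variational formula over prior covariances.

Shamir (2015) proves agnostic lower bounds for linear prediction, with the worst input distribution of a given dimension. Vaškevičius and Zhivotovskiy (2023) show that constrained least squares can be suboptimal in that model when the ball is large, and that predictors outside the class can do better. Here the radius is one, the labels are arbitrary, and the Gram matrix is prescribed.

## 3 A Lower Bound for Every Gram Matrix

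Define a set of symmetric $N\times N$ matrices by
$$\mathcal Q_m=\{Q:\ 0\preceq Q\preceq I,\quad Q_{xx}\le m/N\ \text{ for all }x\}.$$
The *capped trace* of a matrix $A\succeq0$ is
$$\operatorname{tr}_m A=\max_{Q\in\mathcal Q_m}\operatorname{tr}(QA).$$

**Lemma 1.** *For every $A\succeq0$,*
$$\operatorname{tr}_mA=\min\Big\{\operatorname{tr}M+\frac mN\operatorname{tr}D:\ A\preceq M+D,\ \ M\succeq0,\ \ D\succeq0\text{ diagonal}\Big\}. \tag{2}$$
*Moreover, $\operatorname{tr}_mA$ is at least $\frac mN\operatorname{tr}A$ and at most the sum of the $m$ largest eigenvalues of $A$.*

Related programs occur in minimum trace factor analysis (Saunderson et al., 2012) and in Pietsch factorization (Tropp, 2009).

### 3.1 The New Lower Bound

Replacing the trace of $K_\theta$ in $\rho_m$ by its capped trace gives
$$\pi_m=\min_{\theta\ge0}\left(\frac\theta m+\sqrt{\frac{\operatorname{tr}_mK_\theta}{m}}\right).$$
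This quantity can be computed without labels.

**Theorem 2.** *For either model loss, every Gram matrix $K$ and all $m,u\ge1$,*
$$\mathcal R(K)+\frac1n\ \ge\ c\,(\pi_m+\rho_u).$$

Section 4 shows that this bound is attained for every $K$.

### 3.2 Discussion

Lemma 1 gives
$$\sqrt{m/N}\,\rho_m\le\pi_m\le\rho_m.$$
Hence, when $u=O(m)$, no learner improves on (1) at a fixed confidence level, apart from constants and the term $1/n$. This requires no assumption on the decay of the eigenvalues.

This also answers the question of TBK for kernel classes with $m\asymp u$. In that regime, their Corollary 13 gives an expected excess risk of at most $C(r_m^*+r_u^*+1/n)$. Here $r_m^*$ and $r_u^*$ are the fixed points of the localized complexities for sampling without replacement. By Theorem 2, every Gram matrix has a labeling for which
$$r_m^*+r_u^*+1/n\ge c\rho_m.$$
So no label-independent estimate of those fixed points can improve the order of the risk bound.

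For the squared loss, Theorem 2 remains true if the learner may use a ball of any fixed larger radius (Remark 14).

### 3.3 Proof Sketch

The term $\rho_u$ comes from independent random labels. The learner cannot predict them, but the best hypothesis on the test set partly fits them. This device is standard; see, for example, Dewasurendra (2026). The resulting quantity is an offset Rademacher complexity in the sense of Liang et al. (2015).

For $\pi_m$, we draw a Gaussian function with covariance $(N/m)Q$, where $Q\in\mathcal Q_m$, and use it to bias the labels. The diagonal constraint allows a bounded bias that is still correlated with this function. The constraint $Q\preceq I$ ensures that $m$ labels reveal only a small fraction of the variance of any linear functional of the bias. We prove this by combining Fisher information with the Poincaré inequality, in the spirit of the van Trees inequality (Gill and Levit, 1995).

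Consequently, the covariance of the posterior mean is a very small multiple of another element of $(N/m)\mathcal Q_m$. We choose $Q$ as a maximizer in the capped trace of $K(K+\mu I)^{-1}$, for a suitable $\mu$. Its maximality then bounds what any learner can gain. Appendix B gives the full proof.

## 4 Excess Risk Bounds via the Capped Trace

### 4.1 A Matching Upper Bound

The upper bound holds under the hypotheses used for kernel classes in TBK, with any label set.

**Assumptions 3.** There are $L,B\ge1$ such that:

1. For every label $y$, the function $\ell(\cdot,y):[-1,1]\to[0,1]$ is $L$-Lipschitz.
2. A minimizer $h_N^*$ of $L_N$ over $\mathcal H$ satisfies $\|h-h_N^*\|^2\le B\big(L_N(h)-L_N(h_N^*)\big)$ for all $h\in\mathcal H$.

The model losses are strongly convex on $[-1,1]$, and $\mathcal H$ is convex. They therefore satisfy these assumptions for every labeling, with $L=1$ and a universal $B$. We extend the loss to real predictions by clipping them to $[-1,1]$.

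The learner first chooses $\theta$ attaining $\pi_m$, and a pair $(M,D)$ attaining (2) for $A=K_\theta$. With $^+$ denoting the pseudoinverse, it then computes
$$W=P_\theta+M(M+D)^+(I-P_\theta),\qquad \tilde h_m\in\arg\min_{h\in\mathcal H}\hat L_m(Wh).$$
Thus it scores each hypothesis by a smoothed version, and outputs the hypothesis itself. The map $W$ depends on all $N$ inputs but on no labels.

**Theorem 4.** *Under Assumptions 3, for every $t>0$, with probability at least $1-2e^{-t}$,*
$$\mathcal E_u(\tilde h_m)\le C_{L,B}\Big(\pi_m+\rho_u+\frac{1+t}{n}\Big),$$
*where $C_{L,B}$ depends only on $L$ and $B$.*

**Proof sketch.** Passing from $h$ to $Wh$ changes the population error by at most $L\sqrt{\operatorname{tr}D/N}$. The smoothed class consists of a $\theta$-dimensional part and a part of complexity $\sqrt{\operatorname{tr}M/m}$. Program (2) balances these two costs. Details are in Appendix C. ∎

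Integrating over $t$ and using Theorem 2 gives our main conclusion.

**Corollary 5.** *For either model loss, every $K$ and all $m,u\ge1$,*
$$\mathcal R(K)+\frac1n\ \asymp\ \pi_m+\rho_u+\frac1n.$$

To obtain a bound in terms of eigenvalues alone, define
$$\bar\rho_m=\min_{\theta\ge0}\left(\frac\theta m+\sqrt{\frac1m\sum_{i=\theta+1}^{\theta+m}\lambda_i}\right).$$
Call $K$ *flat* if its chosen eigenvectors satisfy $\varphi_i(x)^2\le2$ for all $i$ and $x$.

**Corollary 6.** *Every $K$ satisfies $\pi_m\le\bar\rho_m$, and every flat $K$ satisfies $\pi_m\ge\bar\rho_m/\sqrt2$. Every nonnegative spectrum is realized by a flat matrix with $k(x,x)\le2\sum_i\lambda_i$. Hence, for each spectrum with $\sum_i\lambda_i\le1/2$,*
$$\sup_{K\text{ with this spectrum}}\mathcal R(K)+\frac1n\ \asymp\ \bar\rho_m+\rho_u+\frac1n.$$

Truncation does not change the order when $\lambda_i\asymp i^{-\alpha}$ with $\alpha>1$. It matters when many small eigenvalues carry much of the trace. A multiple of the identity has this effect, and such components arise in high-dimensional kernel matrices (El Karoui, 2010).

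**Example 7 (a faster rate).** Let $k(x,x')=\frac12k_0(x,x')+\frac12\mathbf 1\{x=x'\}$, where $k_0(x,x)\le 1$ and $k_0$ has eigenvalues $O(i^{-\alpha})$ with $\alpha>1$. Let $u\ge m^2$. All $N$ eigenvalues of $K$ are at least $1/(2N)$, so $\rho_m\ge\frac12m^{-1/2}$ and (1) gives a slow rate. However, $\rho_u\le1/m$, and taking $\theta\asymp m^{1/(\alpha+1)}$ gives $\bar\rho_m=O(m^{-\alpha/(\alpha+1)})$. Theorem 4 attains this faster rate.

**Example 8 (eigenvectors matter).** Let $m$ be a large square and $N=m^{3/2}$. Let $K$ have $m$ eigenvalues equal to $1/(2N)$, with all others zero. Then $\rho_u\le1/m$. If $K$ is diagonal, taking $\theta=0$ and $D=K$ gives $\mathcal R(K)=O(1/m)$. If $K$ is flat, then $\bar\rho_m\asymp N^{-1/2}$ and $\mathcal R(K)\asymp m^{-3/4}$.

### 4.2 Learners That Ignore the Test Inputs

Let $\mathcal R^{\rm span}(K)$ be the minimax risk when the output must lie both in $\mathcal H$ and in the span of $\{k(x,\cdot):x\in\mathbf X_m\}$. By the representer theorem, this covers the minimum-norm ERM.

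For these learners the full tail sum is unavoidable, for every spectrum up to scaling and a perturbation of rank one.

**Theorem 9.** *Fix a model loss, and let $K$ be flat with $k(x,x)\le1/2$. There is a function $f$ with $f^2\le1/2$ such that the Gram matrix $K'$ of $k'(x,x')=k(x,x')+f(x)f(x')$ has the following properties.*

*(a) With the spectral quantities computed from $K$,*
$$\mathcal R^{\rm span}(K')+\frac1n\ge c(\rho_m+\rho_u),\qquad \mathcal R(K')\le C\Big(\bar\rho_m+\rho_u+\frac1n\Big).$$

*(b) There is an input space, with a kernel bounded by one, on which the following holds. For every learner that selects a member of the unit ball using only $S_m$, some labeled population with Gram matrix $K'$ forces*
$$\mathbb E\,\mathcal E_u(\hat h)+\frac1n\ge c(\rho_m+\rho_u).$$

By interlacing, computing the spectral quantities from $K'$ changes each by at most $1/n$. The next example shows the mechanism. The general proof is in Appendix C.

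**Example 10.** Let $k(x,x')=\frac12\mathbf 1\{x=x'\}+\frac1{2m}$, $u=m^2$ and $\phi\equiv1$. The function $\sum_{x\in\mathbf X_m}\alpha_xk(x,\cdot)$ has squared Hilbert norm
$$\frac{|\alpha|^2}{2}+\frac{(\sum_x\alpha_x)^2}{2m}\ \ge\ \frac{(\sum_x\alpha_x)^2}{m}.$$
If it belongs to $\mathcal H$, its value on the test set is therefore at most $1/(2\sqrt m)$. But $\mathcal H$ contains the constant $1/\sqrt{2m}$. So every output in the span has excess risk at least $c/\sqrt m$. Theorem 4 gives $O(1/m)$, as one sees by taking $\theta=1$ and $D=I/(2N)$.

## 5 Conclusion

The minimax transductive excess risk for selecting a hypothesis from a kernel ball is $\pi_m+\rho_u$, up to constants and a term $1/\min(m,u)$. The test term of the localized eigenvalue bound is always necessary. Its training term is optimal when $u=O(m)$, and it cannot be improved in general without the test inputs. With those inputs, the trace of the spectral tail is replaced by its capped trace.

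Both the prior in the lower bound and the map $W$ in the upper bound rely on the class being an ellipsoid. We do not know whether a similar duality describes selection from other convex classes.

## Appendix A. Concentration and Localization

We use symmetrization, the contraction principle, Gaussian integration by parts, and the Gaussian Poincaré inequality (see Boucheron et al., 2013). The last states that, for $g\sim\mathcal N(0,\Gamma)$ and smooth $F$,
$$\operatorname{Var}F(g)\le\|\Gamma\|_{\rm op}\,\mathbb E|\nabla F(g)|^2.$$
We also use the following result.

**Theorem 11 (TBK, Theorem 2).** *Let $\mathcal F$ be a class of functions $\mathbf X_N\to[-1,1]$ with $Ef=0$ and $Ef^2\le\sigma^2$. Let $T'$ and $T$ be the suprema over $\mathcal F$ of the sum of $f$ over $j$ points sampled without and with replacement, respectively. With probability at least $1-e^{-t}$,*
$$T'\le\mathbb ET+\sqrt{2(j\sigma^2+2\mathbb ET)t}+\frac t3\le2\mathbb ET+\sqrt{2j\sigma^2t}+\frac{4t}3.$$

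The next lemma adapts the usual peeling argument to the map $W$.

**Lemma 12.** *For $x\in\mathbf X_N$, let $\ell_x:\mathbb R\to[0,1]$ be $L$-Lipschitz, with $L\ge1$. Suppose that a linear map $W$, a matrix $M\succeq0$ and numbers $\theta,\delta$ satisfy, for all $h\in\mathcal H$,*
$$Wh-P_\theta h\in\{M^{1/2}w:\|w\|\le1\},\qquad \frac1N\sum_x|h(x)-(Wh)(x)|\le\delta. \tag{3}$$
*Fix $h_0\in\mathcal H$ and $a\in(0,1]$, and put $f_h(x)=\ell_x((Wh)(x))-\ell_x((Wh_0)(x))$. Let $\hat E$ be the average over $j$ points sampled without replacement. With probability at least $1-e^{-t}$, for all $h\in\mathcal H$,*
$$|(E-\hat E)f_h|\le a\|h-h_0\|^2+C_{L,a}\,r,\qquad r=\frac\theta j+\sqrt{\frac{\operatorname{tr}M}j}+\delta+\frac{2+t}j.$$

**Proof.** Let $\mathcal H_s=\{h\in\mathcal H:\|h-h_0\|^2\le s\}$. The losses lie in $[0,1]$, so the mean squared difference between the losses of $h$ and $Wh$ is at most $L\delta$. Hence $Ef_h^2\le3L^2s+6L\delta$ on $\mathcal H_s$.

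Let $\xi_1,\dots,\xi_j$ be independent uniform points and $\epsilon_1,\dots,\epsilon_j$ independent uniform signs. Put $\zeta=\frac Nj\sum_i\epsilon_i\mathbf 1_{\{\xi_i\}}$. Then $\mathbb E\langle\zeta,A\zeta\rangle=\operatorname{tr}A/j$ for every matrix $A$. For either sign, symmetrization, contraction and (3) give
$$\mathbb E\sup_{\mathcal H_s}\pm\Big(Ef_h-\frac1j\sum_if_h(\xi_i)\Big)\le2L\,\mathbb E\sup_{\mathcal H_s}\langle\zeta,W(h-h_0)\rangle\le2L\Big(\sqrt{\frac{s\theta}j}+2\sqrt{\frac{\operatorname{tr}M}j}\Big).$$
Apply Theorem 11 to the two classes $\pm(Ef_h-f_h)/2$. With probability at least $1-2e^{-t'}$,
$$\sup_{\mathcal H_s}|(E-\hat E)f_h|\le4L\sqrt{\frac{s\theta}j}+8L\sqrt{\frac{\operatorname{tr}M}j}+\sqrt{\frac{(6L^2s+12L\delta)t'}j}+\frac{8t'}{3j}.$$

Put $\kappa=(38L/a)^2$. For each $i\ge0$, use this inequality with $s_i=2^i\kappa r$ and $t_i=t+2+i$. Each of $\theta/j$, $\sqrt{\operatorname{tr}M/j}$, $\delta$ and $t_i/j$ is at most $s_i/\kappa$. The right side is therefore at most $19Ls_i/\sqrt\kappa=as_i/2$. The failure probabilities sum to less than $e^{-t}$.

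Given $h$, take the least $i$ with $h\in\mathcal H_{s_i}$. Then $as_i/2\le a\|h-h_0\|^2+as_0/2$. ∎

On the test set we use the lemma with $W=I$, $M=K_\theta$ and $\delta=0$, where $\theta$ attains $\rho_u$. In that case $r=\rho_u+(2+t)/u$.

## Appendix B. Proofs from Section 3

**Proof of Lemma 1.** If $Q\in\mathcal Q_m$ and $(M,D)$ is feasible in (2), then $\operatorname{tr}(QA)\le\operatorname{tr}M+\frac mN\operatorname{tr}D$.

Conversely, $Q=\frac m{2N}I$ is strictly feasible. Lagrange duality for the diagonal constraints therefore gives a diagonal $D\succeq0$ with
$$\operatorname{tr}_mA=\max_{0\preceq Q\preceq I}\operatorname{tr}(Q(A-D))+\frac mN\operatorname{tr}D=\operatorname{tr}(A-D)_++\frac mN\operatorname{tr}D.$$
Take $M=(A-D)_+$, the positive part of $A-D$.

The lower estimate follows by choosing $Q=\frac mNI$. For the upper estimate, write $Q$ in an eigenbasis of $A$. Its diagonal entries then lie in $[0,1]$ and sum to at most $m$. ∎

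### Preliminaries

Both model losses satisfy, for $|z|\le1$ and $y=\pm1$,
$$\tfrac13z^2-2yz\le\gamma^{-1}\big(\ell(z,y)-\ell(0,y)\big)\le z^2-2yz.$$
For the squared loss, take $\gamma=1/4$. For the logistic loss, take $\gamma=1/8$; the middle expression is then $4\log\cosh(z/2)-2yz$. Thus, for all $h,\hat h\in\mathcal H$,
$$\gamma^{-1}\mathcal E_u(\hat h)\ge\hat E_u(2\phi h-h^2)-\hat E_u\big(2\phi\hat h-\tfrac13\hat h^2\big). \tag{4}$$
We call the two averages the *comparator's gain* and the *learner's gain*.

For any fixed $\eta:\mathbf X_N\to[-1,1]$, there is a random variable $\Delta$ with $\mathbb E\Delta\le C(\rho_u+1/u)$ such that
$$\hat E_u\big(2\eta h-\tfrac13h^2\big)\le2\langle\eta,h\rangle-\tfrac14\|h\|^2+\Delta\qquad\text{for all }h\in\mathcal H. \tag{5}$$
To see this, apply Lemma 12 on the test set with $h_0=0$, $a=1/60$ and $\ell_x(z)=(z^2/3-2\eta(x)z+2)/5$, where $z$ is clipped to $[-1,1]$. Then integrate over $t$.

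For $\mu>0$, let $A_\mu=K(K+\mu I)^{-1}$. We need four facts.

- **(F1)** $0\preceq A_\mu\preceq I$ and $A_\mu\preceq K/\mu$. In particular, $(A_\mu)_{xx}\le1/(N\mu)$.
- **(F2)** If $\theta=\#\{i:\lambda_i>\mu\}$, then $P_\theta\preceq2A_\mu$, $P_\theta\preceq K/\mu$ and $K_\theta\preceq2\mu A_\mu$.
- **(F3)** If $\langle v,A_\mu v\rangle\le\mu$, then $A_\mu v\in\mathcal H$.
- **(F4)** If $h\in\mathcal H$ and $0<\varepsilon\le1/4$, then $2\langle v,h\rangle-\frac14\|h\|^2\le\varepsilon\mu+\varepsilon^{-1}\langle v,A_\mu v\rangle$ for every $v$.

The first two follow by comparing eigenvalues. For (F3), take $w=K^{1/2}(K+\mu I)^{-1}v$, which satisfies $\|w\|^2\le\langle v,A_\mu v\rangle/\mu$. For (F4), write $h=K^{1/2}w=A_\mu^{1/2}(K+\mu I)^{1/2}w$. Cauchy–Schwarz gives $\langle v,h\rangle^2\le\langle v,A_\mu v\rangle(\|h\|^2+\mu)$, and the arithmetic–geometric mean inequality finishes the argument.

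Call a centered random function $v$ *$\sigma$-spread* if
$$\mathbb Ev(x)^2\le\sigma^2\ \text{ for all }x,\qquad \mathbb E(a^\top v)^2\le\sigma^2\frac Nm|a|^2\ \text{ for all }a\in\mathbb R^N.$$
Equivalently, its covariance belongs to $\sigma^2\frac Nm\mathcal Q_m$. For such $v$ and every $A\succeq0$,
$$\mathbb E\langle v,Av\rangle\le\sigma^2\operatorname{tr}_m(A)/m. \tag{6}$$

### The prior

Let $Q\in\mathcal Q_m$ and $0<s\le1/2$. Draw $g\sim\mathcal N(0,\Gamma)$ with $\Gamma=\frac NmQ$, and put
$$\eta(x)=s\,e^{(\Gamma_{xx}-1)/2}\sin g(x).$$
Given $g$, draw independent labels $\phi(x)\in\{-1,1\}$ with means $\eta(x)$. The split is independent of $(g,\phi)$.

Write $\eta'(x)$ for the derivative of $\eta(x)$ with respect to $g(x)$. Since $\Gamma_{xx}\le1$,
$$|\eta(x)|\le s,\qquad|\eta'(x)|\le s,\qquad\mathbb E\eta'(x)=se^{-1/2}.$$

**Lemma 13.** *The function $\eta$ is $s$-spread. Its posterior mean $\hat\eta=\mathbb E[\eta\mid S_m]$ is $\sqrt2s^2$-spread.*

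**Proof.** The first claim follows from the symmetry of $g$, the bounds above and the Poincaré inequality.

For the second, fix $a\in\mathbb R^N$ and put $F=a^\top\eta$, $\hat F=a^\top\hat\eta$ and $H(g)=\mathbb E[\hat F\mid g]$. The likelihood of $S_m$ is
$$\binom Nm^{-1}\prod_{x\in\mathbf X_m}\frac{1+\phi(x)\eta(x)}2.$$
This formula defines $H$ as a smooth function on all of $\mathbb R^N$. Its gradient is $\nabla H=\mathbb E[\hat F\psi\mid g]$, where
$$\psi_x=\mathbf 1\{x\in\mathbf X_m\}\frac{\phi(x)\eta'(x)}{1+\phi(x)\eta(x)}.$$
Given $g$ and $\mathbf X_m$, the $\psi_x$ are independent and centered. Hence they are orthogonal given $g$, and
$$\mathbb E[\psi_x^2\mid g]=\frac mN\,\frac{\eta'(x)^2}{1-\eta(x)^2}\le2s^2\frac mN.$$
Applying Cauchy–Schwarz to each directional derivative gives $|\nabla H|^2\le2s^2\frac mN\mathbb E[\hat F^2\mid g]$. The Poincaré inequality then gives $\operatorname{Var}H\le2s^2\mathbb E\hat F^2$.

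Since $F$ is centered and $\hat F=\mathbb E[F\mid S_m]$,
$$\mathbb E\hat F^2=\mathbb E[F\hat F]=\mathbb E[FH]\le\sqrt{\mathbb EF^2\cdot2s^2\mathbb E\hat F^2}.$$
Thus $\mathbb E(a^\top\hat\eta)^2\le2s^2\mathbb E(a^\top\eta)^2$ for every $a$. Together with the first claim, this gives both required inequalities. ∎

### Proof of Theorem 2

We may assume $K\ne0$. For each learner, the maximum over labelings is at least the average under any prior.

**Step 1: the test term.** Choose $\mu>0$ with $\operatorname{tr}A_\mu=u\mu$, and write $A=A_\mu$. By (F2), $\rho_u\le(2+\sqrt2)\mu\le4\mu$.

Suppose first that $\mu\ge1/u$. Let the labels be independent uniform signs. The learner's expected gain in (4) is then at most zero. Put
$$z=\frac Nu\phi\mathbf 1_{\mathbf X_u},\qquad V=\langle z,Az\rangle,\qquad h=\tfrac16Az\,\mathbf 1\{V\le36\mu\}.$$
By (F3), $h\in\mathcal H$. Also $\hat E_u(\phi Az)=V$ and $\mathbb EV=\mu$.

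Two distinct points both lie in $\mathbf X_u$ with probability at most $(u/N)^2$. By (F1), $\sum_xA_{xx}^2\le u/N$. Finally, independent uniform signs satisfy $\mathbb E(\phi^\top J\phi)^2\le3(\operatorname{tr}J)^2$ for $J\succeq0$. These facts give
$$\mathbb EV^2\le\frac{3N^2}{u^4}\,\mathbb E\Big(\sum_{x\in\mathbf X_u}A_{xx}\Big)^2\le3\Big(\mu^2+\frac1{u^2}\Big)\le6\mu^2,$$
$$\mathbb E\hat E_u(Az)^2=\frac{N^2}{u^3}\,\mathbb E\sum_{x,x'\in\mathbf X_u}A_{xx'}^2\le\frac{\operatorname{tr}A^2+1}u\le2\mu.$$
In particular, $\mathbb E[V\mathbf 1\{V>36\mu\}]\le\mu/6$. The comparator's expected gain is therefore at least $\frac13\cdot\frac56\mu-\frac2{36}\mu=\frac29\mu$.

Including the case $\mu<1/u$, we obtain
$$\rho_u\le18\gamma^{-1}\mathcal R(K)+4/u. \tag{7}$$

**Step 2: the scale of the training term.** Now choose $\mu>0$ with $\operatorname{tr}_mA_\mu=900m\mu$. This is possible because the left side is positive, continuous and nonincreasing. Put
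$$A=A_\mu,\qquad d=\operatorname{tr}_m(A)/m=900\mu,\qquad\bar d=\max(d,1/m).$$
Let $\bar\mu=\bar d/900\ge\mu$ and $\theta=\#\{i:\lambda_i>\bar\mu\}$.

By (F2), the diagonal entries of $P_\theta$ are at most $900m/N$, so $P_\theta/900\in\mathcal Q_m$. Since $A_{\bar\mu}\preceq A$, (F2) also gives
$$\theta/2\le\operatorname{tr}(P_\theta A)\le900md,\qquad\operatorname{tr}_mK_\theta\le2\bar\mu md\le m\bar d^{\,2}.$$
Consequently,
$$\pi_m\le1801\max(d,1/m). \tag{8}$$
If $d<1/m$, the theorem follows from (7) and (8). Assume from now on that $d\ge1/m$.

Use the prior above, with $Q$ attaining $\operatorname{tr}_mA$ and $s=1/360$. Then $\mu=144s^2d$ and $\mathbb E\langle g,Ag\rangle=d$.

**Step 3: the comparator.** Let
$$\Omega=\Big\{\frac{s^2}4\langle g,Ag\rangle\le\mu\Big\},\qquad h=\frac s2Ag\,\mathbf 1_\Omega.$$
Then $h\in\mathcal H$ by (F3), and $\mathbb P(\Omega^c)\le1/576$ by Markov's inequality.

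Put $Y=\langle\eta,Ag\rangle$. Gaussian integration by parts gives $\mathbb EY=se^{-1/2}d$. The gradient of $Y$ is $(\eta'\cdot Ag+A\eta)/N$, where the product is pointwise. The Poincaré inequality, $A^2\preceq A$ and (6) give
$$\operatorname{Var}Y\le\frac2m\Big(s^2\mathbb E\langle g,Ag\rangle+\mathbb E\langle\eta,A\eta\rangle\Big)\le\frac{4s^2d}m\le4s^2d^2.$$
Hence $\mathbb EY^2\le5s^2d^2$, and Cauchy–Schwarz yields
$$\mathbb E[Y\mathbf 1_\Omega]\ge\big(e^{-1/2}-\sqrt5/24\big)sd\ge sd/2.$$
Since $h$ depends only on $g$, the comparator's expected gain is
$$\mathbb E\big[2\langle\eta,h\rangle-\|h\|^2\big]\ge s\,\mathbb E[Y\mathbf 1_\Omega]-\frac{s^2d}4\ge\frac{s^2d}4.$$

**Step 4: the learner.** Given $g$, $S_m$ and the learner's internal randomness, the test labels have means $\eta$. We may thus replace $\phi$ by $\eta$ in the learner's expected gain.

Apply (5) conditionally on $g$, and use $\mathbb E\langle\eta,\hat h\rangle=\mathbb E\langle\hat\eta,\hat h\rangle$. The expected gain is at most
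$$\mathbb E\big[2\langle\hat\eta,\hat h\rangle-\tfrac14\|\hat h\|^2\big]+C(\rho_u+1/u).$$
Lemma 13 and (6) give $\mathbb E\langle\hat\eta,A\hat\eta\rangle\le2s^4d$. By (F4) with $\varepsilon=s/8$, the first term is at most
$$18s^3d+16s^3d\le s^2d/8.$$

Together with (4) and Step 3, this proves
$$\gamma^{-1}\mathcal R(K)\ge s^2d/8-C(\rho_u+1/u).$$
By (7), it follows that $d\le C(\mathcal R(K)+1/u)$. Inequalities (7) and (8) now give the theorem. ∎

## Appendix C. Proofs for Section 4

**Proof of Theorem 4.** Put $J=M+D$. For $h=K^{1/2}w$ with $\|w\|\le1$, we have $(I-P_\theta)h=K_\theta^{1/2}w$. This vector lies in the range of $J$, because $K_\theta\preceq J$. Set $v=J^+(I-P_\theta)h$. Then
$$\langle v,Jv\rangle=\langle v,K_\theta^{1/2}w\rangle\le\langle v,Jv\rangle^{1/2},$$
so $\langle v,Mv\rangle+\langle v,Dv\rangle\le1$.

Now $Wh-P_\theta h=Mv$ and $h-Wh=Dv$. By Cauchy–Schwarz, (3) holds with $\delta=\sqrt{\operatorname{tr}D/N}$. By (2),
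$$\frac{\operatorname{tr}M}m+\delta^2=\frac{\operatorname{tr}_mK_\theta}m.$$
Therefore $\delta\le\pi_m$ and $\theta/m+\sqrt{\operatorname{tr}M/m}\le\pi_m$.

Write $e(h)=L_N(h)-L_N(h_N^*)\ge0$. Apply Lemma 12 on the training set, with $\ell_x=\ell(\cdot,\phi(x))$, $h_0=h_N^*$ and $a=1/(2B)$. The definition of $\tilde h_m$ gives $\hat E_mf_{\tilde h_m}\le0$. So, with probability at least $1-e^{-t}$,
$$e(\tilde h_m)\le Ef_{\tilde h_m}+2L\delta\le\tfrac12e(\tilde h_m)+C_{L,B}\Big(\pi_m+\frac{1+t}m\Big).$$

Next apply the lemma on the test set, with $W=I$. With probability at least $1-e^{-t}$, every $h\in\mathcal H$ satisfies
$$|L_u(h)-L_u(h_N^*)-e(h)|\le\tfrac12e(h)+\Delta_u,\qquad\Delta_u=C_{L,B}\Big(\rho_u+\frac{1+t}u\Big).$$
On this event, $\mathcal E_u(\tilde h_m)\le\frac32e(\tilde h_m)+2\Delta_u$. A union bound completes the proof. ∎

**Proof of Corollary 6.** Lemma 1 gives $\pi_m\le\bar\rho_m$. If $K$ is flat, then $\frac12(P_{\theta+m}-P_\theta)\in\mathcal Q_m$, where $P_j=I$ for $j\ge N$. Hence
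$$\operatorname{tr}_mK_\theta\ge\frac12\sum_{i=\theta+1}^{\theta+m}\lambda_i,$$
which gives $\pi_m\ge\bar\rho_m/\sqrt2$.

On $\mathbf X_N=\{1,\dots,N\}$, the Hartley functions
$$\varphi_i(x)=\cos(2\pi ix/N)+\sin(2\pi ix/N),\qquad i=1,\dots,N,$$
are orthonormal and satisfy $\varphi_i(x)^2\le2$. The kernel $\sum_i\lambda_i\varphi_i(x)\varphi_i(x')$ realizes any given spectrum. The last claim follows from Corollary 5. ∎

**Proof of Theorem 9(a).** For any $f$, the eigenvalues of $K'$ satisfy $\lambda'_{i+1}\le\lambda_i\le\lambda'_i$. Increasing $\theta$ by one gives
$$\bar\rho_m(K')\le\bar\rho_m+1/m,\qquad\rho_u(K')\le\rho_u+1/u.$$
The upper bound thus follows from Corollaries 5 and 6.

For the lower bound, put $\tau=\sum_{i>m}\lambda_i$ and $b=\bar\rho_m+\rho_u+1/n$. We have
$$\rho_m\le\bar\rho_m+\sqrt{\tau/m},\qquad\sqrt{\lambda_{m+1}}\le2\bar\rho_m. \tag{9}$$
The first inequality follows by splitting the tail sum. For the second, consider the $\theta$ attaining $\bar\rho_m$. Either $\theta\ge m/2$ and $\bar\rho_m\ge1/2$, or the truncated sum has at least $m/2$ terms of size at least $\lambda_{m+1}$.

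Let $C_0\ge2$ be a constant, fixed below. If $\sqrt{\tau/m}\le C_0b$, take $f=0$ and use (9), Theorem 2 and Corollary 6. We therefore assume $\sqrt{\tau/m}>C_0b$. By (9), this implies $\lambda_{m+1}\le\tau/m$.

**Step 1: the perturbation.** Draw
$$g\sim\mathcal N(0,\Gamma),\qquad\Gamma=\frac N{2\tau}K(I-P_m).$$
Flatness gives $\Gamma_{xx}\le1$. The diagonal entries average to $1/2$, and $\Gamma\preceq\frac NmI$. Hence $\eta=\sin g$ is $1$-spread, by the Poincaré inequality.

Put $\beta=\frac1{10}\sqrt{\tau/m}$, and let $f$ be $\beta g$ clipped to $[-2^{-1/2},2^{-1/2}]$. Given $g$, draw independent labels with means $\eta$. The learner may know $g$. We bound its risk from below for each $g$ and then average over $g$.

**Step 2: the comparator.** The function $f$ belongs to the unit ball of $k'$. We have
$$|f(x)-\beta g(x)|\le\beta^2g(x)^2,\qquad\mathbb E\|f\|^2\le\beta^2/2,\qquad\mathbb E[g(x)\sin g(x)]\ge e^{-1/2}\Gamma_{xx}.$$
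Its expected gain is therefore at least $\frac35\beta-\frac32\beta^2$.

**Step 3: the span contains only a small multiple of $f$.** Let $G$ be the unnormalized Gram matrix of $k$ on $\mathbf X_m$, and let $g_m$ be the restriction of $g$ to that set. Given the split, the covariance of $g_m$ is at most $G/(2\tau)$ in the semidefinite order. Thus $g_m$ lies in the range of $G$ almost surely, and
$$Z=\beta^2g_m^\top G^+g_m\qquad\text{satisfies}\qquad\mathbb EZ\le\frac{\beta^2m}{2\tau}=\frac1{200}.$$

Any permitted output has the form
$$h=\sum_{x\in\mathbf X_m}\alpha_xk'(x,\cdot)=h_0+af,$$
where $h_0=\sum_x\alpha_xk(x,\cdot)$, $a=\sum_x\alpha_xf(x)$ and $\alpha^\top G\alpha+a^2\le1$. In particular, $h_0\in\mathcal H$ and $|a|\le1$.

We claim that $|a|\le\sqrt Z$. This is clear when $Z>1$. Otherwise, Cauchy–Schwarz gives $|\beta v^\top g_m|\le\sqrt{Z\,v^\top Gv}$ for every $v$. Taking coordinate vectors and using $k(x,x)\le1/2$ shows that $f=\beta g$ on $\mathbf X_m$. Taking $v=\alpha$ then proves the claim.

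**Step 4: the learner.** As before, replace the test labels by $\eta$ and apply (5), now for $K'$. This costs at most $Cb$ in expectation. Since $\|h\|^2\ge\frac12\|h_0\|^2-\|f\|^2$,
$$2\langle\eta,h\rangle-\tfrac14\|h\|^2\le\Big(2\langle\eta,h_0\rangle-\tfrac18\|h_0\|^2\Big)+2\sqrt Z\,\|f\|+\tfrac14\|f\|^2.$$
Let $\theta$ attain $\pi_m$, and split $h_0$ into $P_\theta h_0$ and $(I-P_\theta)h_0$. The bracket is at most
$$8\langle\eta,P_\theta\eta\rangle+2\langle\eta,K_\theta\eta\rangle^{1/2}.$$
By (6), its expectation is at most $8\pi_m\le8b$. Moreover,
$$2\,\mathbb E\big[\sqrt Z\,\|f\|\big]\le2\sqrt{\frac1{200}\cdot\frac{\beta^2}2}=\frac\beta{10}.$$

These bounds hold uniformly over permitted outputs. Using (4), Step 2 and $\beta^2\le b$, we find a realization of $g$ for which
$$\gamma^{-1}\mathcal R^{\rm span}(K')\ge\beta/2-C_1b.$$
Here $C_1$ is universal and does not depend on $C_0$. With $C_0=\max(2,40C_1)$, the right side is at least $\beta/4$. Finally, (9) gives $\rho_m+\rho_u\le20\beta$. ∎

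**Proof of Theorem 9(b).** Let $p=N+n^2$, and choose vectors $\Phi(x)\in\mathbb R^p$ with $\Phi(x)^\top\Phi(x')=k'(x,x')$. Take as input space the product of $\mathbf X_N$ and the unit ball of $\mathbb R^p$, with the linear kernel in the second coordinate. For a uniformly random orthogonal matrix $U$, the population $\{(x,U\Phi(x))\}$ has Gram matrix $K'$.

The learner outputs a vector $w$ with $|w|\le1$. Write $w=w_\parallel+w_\perp$, where $w_\parallel$ is its projection onto the span of the training vectors.

Condition on the training set and the learner's randomness. The component of each test vector orthogonal to that span has length at most one. Its law is rotation invariant in a space of dimension at least $p-m$. Hence, for each test point,
$$\mathbb E\big(w_\perp^\top U\Phi(x)\big)^2\le\frac1{p-m}\le\frac1{n^2}.$$
Both model losses are $1$-Lipschitz, so replacing $w$ by $w_\parallel$ changes the expected test error by at most $1/n$.

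The function $x\mapsto w_\parallel^\top U\Phi(x)$ is the output of a randomized span learner for $K'$, with $U$ as part of its internal randomness. Some labeling therefore gives the original learner an expected excess risk of at least $\mathcal R^{\rm span}(K')-1/n$. Fix a value of $U$ for which the conditional expectation is at least this large. Part (a) gives the claim, with $c$ halved. ∎

**Remark 14 (larger balls).** For the squared loss, (4) holds for all real-valued $\hat h$. The lower bounds of Theorems 2 and 9(a) then extend to outputs in the ball of any radius $R\ge1$, with constants depending on $R$.

Indeed, applying (5) to $\eta/R$ and $h/R$ gives the same inequality on $R\mathcal H$, with error $R^2\Delta$. Fact (F4) holds there with $\varepsilon R^2\mu$ in place of $\varepsilon\mu$. In the proof of Theorem 2, replace $900$ by $900R^2$, and take $s=1/(360R)$ and $\varepsilon=s/(8R)$. In the proof of Theorem 9(a), divide $\beta$ by $R$ and use $|a|\le R\min(1,\sqrt Z)$.
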